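# Trading hidden states for memory: which orders of a Markov chain with Markov regime can be estimated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain with Markov regime (MCMR) on a finite alphabet may have several minimal representations, because the number $k$ of hidden states can be traded against the memory $m$. Its order is therefore defined only once the pairs $(k,m)$ have been ranked. Chambaz and Matias ranked them by dimension and obtained a consistent estimator. We characterize all the rankings for which a consistent estimator exists: it is necessary and sufficient that every pair $(K,0)$ precede some pair $(3,m)$. In particular, the smallest number of regimes that explains the data cannot be consistently estimated by any method. The threshold is exact: the hypothesis "at most $k$ regimes, with some finite memory" has a strongly consistent test for $k\le 2$, and no weakly consistent test for any $k\ge3$. The impossibility holds on every alphabet with at least two letters, even when the data are known to come from a hidden Markov model of given size with positive transition and emission probabilities.

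**Mathematics Subject Classification.** 62M05, 62M07, 60J10.

**Keywords and phrases.** Markov regime, order estimation, hidden Markov model, non-nested models, stochastic realization.

## 1. Introduction

### Markov chains with Markov regime

Fix an alphabet $\mathcal Y=\{0,\dots,r-1\}$ with $r\ge2$. A *representation* with $k$ regimes and memory $m$ consists of three objects:

- the transition matrix $A$ of a hidden Markov chain $\{X_t\}$ on $\{1,\dots,k\}$;
- a kernel $b(y|u;x)$, $u\in\mathcal Y^m$, which gives the law of $Y_t$ given the hidden chain and the past observations when $Y_{t-m}^{t-1}=u$ and $X_t=x$;
- an invariant law $\mu$ of the chain $(X_t,Y_{t-m+1}^t)$, viewed as a family of row vectors $\mu(u)\in\mathbb R^k$.

Set $D(u,y)=\operatorname{diag}(b(y|u;x))_{x\le k}$. If $u$ has more than $m$ letters, only the last $m$ are used. The observed process is a MCMR, and its law is given by

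$$\mathbb P(uw)=\mu(u)M(u;w)\mathbf 1,\qquad M(u;w)=\prod_{j=1}^{|w|}A\,D(uw_1^{j-1},w_j),\tag{1}$$

where $\mathbf 1$ is the column of ones. The case $m=0$ is that of hidden Markov models (HMMs).

Let $\Pi^{k,m}$ be the set of observed laws obtained in this way. It is compact for the convergence of word probabilities, and it increases with $k$ and with $m$. The *rank* of $\mathbb P$ is the rank of the matrix $(\mathbb P(vw))_{v,w}$, indexed by all words. Taking $(X_t,Y_{t-m+1}^t)$ as hidden state shows that

$$\Pi^{k,m}\subset\Pi^{kr^m,0},\qquad\text{and}\qquad \operatorname{rank}\mathbb P\le kr^m\ \text{ for }\mathbb P\in\Pi^{k,m}.\tag{2}$$

We write $\mathcal P$ for the set of ergodic laws in $\bigcup_{k,m}\Pi^{k,m}$. We write $\mathcal P_+\subset\mathcal P$ for the laws of HMMs whose transition and emission probabilities are all positive.

### The possible orders of a MCMR

By (2), memory can always be replaced by hidden states, and sometimes the converse is possible. Chambaz and Matias [4] pointed out that a MCMR consequently has no canonical order. They selected the representation with the fewest parameters, $k(k-1)+kr^m(r-1)$, and proved that its indices can be estimated without prior bounds.

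Call a total ordering $\prec$ of $\mathbb N^\star\times\mathbb N$ *admissible* if $(k,m)\preccurlyeq(k',m')$ whenever $k\le k'$ and $m\le m'$. A nonempty set of pairs has finitely many coordinatewise minimal elements, so it has a $\prec$-least element. We may thus define

$$\operatorname{ord}_\prec(\mathbb P)=\min\nolimits_\prec\{(k,m):\mathbb P\in\Pi^{k,m}\},\qquad \kappa(\mathbb P)=\min\{k:\mathbb P\in\Pi^{k,m}\text{ for some }m\}.$$

The *number of regimes* $\kappa(\mathbb P)$ is the first coordinate of the order for the lexicographic ordering. It is a natural target in applications such as DNA segmentation [3], where the regimes are to be interpreted and the memory is a nuisance parameter. The ordering of [4] need not recover it, since it prefers additional regimes whenever they cost less than memory. We ask whether $\kappa$ can be estimated and, more generally, for which orderings $\operatorname{ord}_\prec$ can be estimated.

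Earlier results suggest a positive answer. The memory of a Markov chain [6] and the number of states of a HMM [9,12] can both be estimated without prior bounds. The known negative results involve much larger classes of processes. For instance, one cannot decide whether an arbitrary ergodic process is Markov of some finite order (see [13,14]). Among MCMRs that question is the hypothesis $\kappa=1$, and it can be decided. Indeed, following work that goes back to Holland [11], Béal, Jugé, Gilburg, Mairesse and Perrin [1] proved that a Markov law of rank $d$ has memory at most $d(d-1)/2$.

We show that the same memory bound holds for two regimes. From three regimes on there is no bound, and there is no consistent procedure either. To our knowledge, neither case had been settled.

### Content of the paper

Section 2 introduces the estimators. The main theorems are stated in Section 3, where Section 3.1 treats one or two regimes and Section 3.2 treats three or more. The negative results rest on an explicit family of processes, which is constructed in Section 4. Two technical lemmas are proved in the appendices.

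## 2. Estimation procedure

Since our concern is the existence of consistent procedures, a minimum distance method suffices. Let $\widehat{\mathbb P}_n(w)$ be the number of occurrences of $w$ in $Y_1^n$, divided by $n$. Set

$$\operatorname{dist}(\mathbb P,\mathbb Q)=\sum_{|w|\ge1}(2r)^{-|w|}\,|\mathbb P(w)-\mathbb Q(w)|.$$

A pair $(k,m)$ is *accepted* at time $n$ if $\operatorname{dist}(\widehat{\mathbb P}_n,\Pi^{k,m})\le n^{-1/5}$.

**Lemma 2.1.** *Fix $\mathbb P\in\mathcal P$ and $(k,m)$. Almost surely, for all large $n$, the pair $(k,m)$ is accepted if and only if $\mathbb P\in\Pi^{k,m}$.*

*Proof.* Being ergodic, $\mathbb P$ is the law of a function of an irreducible finite Markov chain. Condition each occurrence of $w$ successively on the history of this chain, then solve its Poisson equation. This writes the centred count of $w$ as a sum of $|w|+1$ martingales with uniformly bounded increments, plus $O(|w|)$.

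Burkholder's inequality gives $\|\widehat{\mathbb P}_n(w)-\mathbb P(w)\|_{L^4}\le C|w|n^{-1/2}$, hence $\|\operatorname{dist}(\widehat{\mathbb P}_n,\mathbb P)\|_{L^4}=O(n^{-1/2})$. By Markov's inequality and the Borel–Cantelli lemma, $\operatorname{dist}(\widehat{\mathbb P}_n,\mathbb P)\le n^{-1/5}$ eventually. The result follows since $\Pi^{k,m}$ is compact. □

Let $\widehat K_n$ be the least $K$ such that $(K,0)$ is accepted. If there is none, the estimators below take arbitrary values. Write $m^*(K)=K(K-1)/2$ and define

$$\widehat\kappa_n=\min\{k:(k,m^*(\widehat K_n))\text{ is accepted}\}.$$

Consider the following condition on an admissible ordering:

$$\text{for every }K\ge1\text{ there is an integer }m_K\text{ such that }(K,0)\prec(3,m_K).\tag{C}$$

When (C) holds, let $\widehat{(k,m)}_n$ be the $\prec$-least accepted pair in $\mathcal B(\widehat K_n)$, where

$$\mathcal B(K)=\{(k,m):k\le K,\ m\le\max(m_K,m^*(K))\}.$$

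## 3. Consistency issue

**Theorem 3.1.** *Let $r\ge2$ and let $\prec$ be admissible. The following statements are equivalent.*

*(i) Condition (C) holds.*

*(ii) Some estimator is eventually equal to $\operatorname{ord}_\prec(\mathbb P)$, $\mathbb P$-almost surely, for every $\mathbb P\in\mathcal P$.*

*(iii) Some estimator is equal to $\operatorname{ord}_\prec(\mathbb P)$ with $\mathbb P$-probability tending to one, for every $\mathbb P\in\mathcal P_+$.*

The ordering of [4] satisfies (C), and the lexicographic ordering does not. The next theorem says exactly how far regimes can be counted. Given a representation and $u\in\mathcal Y^m$, introduce the space of row vectors

$$N_u=\{\nu\in\mathbb R^k:\nu M(u;w)\mathbf 1=0\text{ for every word }w\}.$$

The empty word shows that $\nu\mathbf 1=0$ on $N_u$. We call the representation *regular* if $A$ is invertible and $N_u=\{0\}$ whenever $\mathbb P(u)>0$.

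**Theorem 3.2.** *Let $r\ge2$.*

*(a) For every $\mathbb P\in\mathcal P$, almost surely, $\widehat\kappa_n\ge\kappa(\mathbb P)$ eventually. Equality holds eventually if $\kappa(\mathbb P)\le2$, and more generally if $\mathbb P$ has a regular representation with $\kappa(\mathbb P)$ regimes. The latter holds for Lebesgue almost every parameter $(A,b)$ of every model.*

*(b) Let $k\ge3$ and $\alpha\in[0,1)$. Let $\varphi_n:\mathcal Y^n\to[0,1]$ be tests such that $\limsup_n\mathbb E_{\mathbb P}\varphi_n\le\alpha$ for every $\mathbb P\in\mathcal P_+$ with $\kappa(\mathbb P)\le k$. Then there is $\mathbb P\in\mathcal P_+$ with $\kappa(\mathbb P)>k$ and $\liminf_n\mathbb E_{\mathbb P}\varphi_n\le\alpha$.*

*In particular, the hypothesis $\kappa\le k$ has a consistent test on $\mathcal P$ if and only if $k\le2$.*

**Remark 3.3.** Part (b) requires no uniformity in $\mathbb P$. It implies that no penalty and no prior on $(k,m)$ yields a consistent estimator of $\kappa$. It also implies that the set of coordinatewise minimal pairs $(k,m)$ of a MCMR cannot be consistently estimated.

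As in [4], the models $\Pi^{k,m}$ allow zero probabilities. The laws that we construct are positive HMMs, but their representations with $k$ regimes use some zero emission probabilities. We do not treat the variant in which every representation is required to be positive.

### 3.1. One or two regimes

The positive results follow from a bound on the useful memory. Its case $k=1$, and the use of exterior squares, are due to [1]. The additional point is that the hidden regimes can be read linearly from the observed law.

**Proposition 3.4.** *If $\mathbb P$ has rank $d$ and has a regular representation with $k$ regimes, then $\mathbb P\in\Pi^{k,m^*(d)}$.*

*Proof.* Let $m$ be the memory of the representation. For a word $v$, let $q(v)$ be the row vector with entries $\Pr(Y_1^{|v|}=v,X_{|v|}=x)$. Then $\sum_yq(vy)=q(v)A$.

Let $z(v)=(\mathbb P(vw))_w$. These rows span a space which we identify with $\mathbb R^d$, and there are matrices $R_u$ such that $z(vu)=z(v)R_u$.

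Suppose that $\sum_ic_iz(v_i)=0$, and let $u\in\mathcal Y^m$. The vector $\sum_ic_iq(v_iu)$ lies in $N_u$. It vanishes by regularity if $\mathbb P(u)>0$, and term by term otherwise. Summing over $u$ gives $\sum_ic_iq(v_i)A^m=0$, hence $\sum_ic_iq(v_i)=0$. There is therefore a matrix $Q$ such that $q(v)=z(v)Q$ for all $v$.

Let $e_x$ be the $x$th coordinate column, and set $\xi_x=QAe_x$ and $\xi_{x,y}=R_yQe_x$. Then

$$z(v)R_u\xi_x=(q(vu)A)_x,\qquad z(v)R_u\xi_{x,y}=q(vuy)_x.\tag{3}$$

For $|u|=m$, this gives $R_u\xi_{x,y}=b(y|u;x)R_u\xi_x$. Thus $\xi_x\wedge\xi_{x,y}\in E_m$, where

$$E_j=\{\xi\in\textstyle\bigwedge^2\mathbb R^d:(\bigwedge^2R_u)\xi=0\text{ for all }u\in\mathcal Y^j\}.$$

The spaces $E_j$ increase, and $E_{j+1}=\bigcap_y(\bigwedge^2R_y)^{-1}E_j$ is determined by $E_j$. They are therefore constant from $j=\dim\bigwedge^2\mathbb R^d=m^*(d)$ on. Hence $R_u\xi_x$ and $R_u\xi_{x,y}$ are linearly dependent for every $u$ of length $m^*(d)$.

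For such a word $u$, if $R_u\xi_x\ne0$, define $b^*(y|u;x)$ by $R_u\xi_{x,y}=b^*(y|u;x)R_u\xi_x$. By (3), these numbers are nonnegative and sum to one over $y$. If $R_u\xi_x=0$, then $q(vuy)_x=0$ for all $v$ and $y$, and we choose the law $b^*(\cdot|u;x)$ arbitrarily.

In both cases $q(vuy)_x=(q(vu)A)_x\,b^*(y|u;x)$ for all $v$. It follows that $u\mapsto q(u)$ is an invariant law for $(A,b^*)$, and that the resulting representation has law $\mathbb P$. □

**Lemma 3.5.** *(a) If $\mathbb P\in\mathcal P$ and $\kappa(\mathbb P)\le2$, every representation of $\mathbb P$ with $\kappa(\mathbb P)$ regimes is regular.*

*(b) For all $k$ and $m$, almost every $(A,b)$ defines a regular representation of a law with $\kappa=k$.*

*Proof.* (a) The case of one regime is immediate, so let $\kappa(\mathbb P)=2$. If $A$ were singular, its rows would be equal and $\mathbb P$ would be Markov by (1). Hence $\nu=(1,-1)$ satisfies $\nu A=\lambda\nu$ with $\lambda\neq0$.

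Suppose that $\mathbb P(u)>0$ and $N_u\neq\{0\}$, so that $\nu\in N_u$. Then $\nu D(u,y)\mathbf 1=0$, which means that every $D(u,y)$ is scalar. If $\mathbb P(uy)>0$, this scalar is positive, and so $\nu\in N_{u'}$, where $u'$ consists of the last $m$ letters of $uy$. By ergodicity, the property spreads to every context of positive probability. The law $\mathbb P$ is then Markov, a contradiction.

(b) We shall use the following fact twice. If $A$ is positive and invertible, and $\Delta$ is diagonal with distinct entries, then

$$\text{the unital algebra generated by }A\text{ and }A^i\Delta A^j\text{ is the full matrix algebra.}\tag{4}$$

Indeed, it contains $A^{-1}$, hence $\Delta$, hence all diagonal matrices, hence every $e_xe_x^\top Ae_{x'}e_{x'}^\top$.

Consider positive parameters with $A$ invertible. Require that, for every $u\in\mathcal Y^m$, both families $\{q(vu)\}_v$ and $\{M(u;w)\mathbf 1\}_w$ span $\mathbb R^k$. By (4), this holds when $D(u,y)$ does not depend on $u$ and $D(u,0)$ has distinct entries. The minors which witness it are rational functions of the parameter, so it holds almost everywhere.

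Such a representation is regular. All its matrices $M(u;w)$ are invertible, so $(\mathbb P(vuw))_{v,w}$ has rank $k$ for arbitrarily long words $u$. A representation with $k'$ regimes and memory at most $|u|$ bounds this rank by $k'$. Thus $\kappa=k$. □

*Proof of Theorem 3.2(a).* Let $K$ be least such that $\mathbb P\in\Pi^{K,0}$. By Lemma 2.1, almost surely and eventually, $\widehat K_n=K$ and $\widehat\kappa_n=\min\{k:\mathbb P\in\Pi^{k,m^*(K)}\}$. Since $\operatorname{rank}\mathbb P\le K$, Proposition 3.4 and Lemma 3.5 give the result. □

*Proof of (i) ⇒ (ii) ⇒ (iii) in Theorem 3.1.* With the same $K$, let $(k,m)=\operatorname{ord}_\prec(\mathbb P)$. Then $(k,m)\preccurlyeq(K,0)$, so $k\le K$. If $k\ge3$, condition (C) gives $m<m_K$. If $k\le2$, then $\mathbb P\in\Pi^{k,m^*(K)}$ by Proposition 3.4 and Lemma 3.5, so $m\le m^*(K)$.

The order thus lies in the finite set $\mathcal B(K)$, and Lemma 2.1 shows that $\widehat{(k,m)}_n$ is eventually correct. This proves (ii), which clearly implies (iii). □

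### 3.2. Three regimes or more

The negative results follow from the next proposition, which is the core of the paper.

**Proposition 3.6.** *Let $k\ge3$ and $d\ge1$. There exist an integer $K$, a closed topological disc $U\subset\mathbb R^2$ and a continuous map $\zeta\mapsto\mathbb P_\zeta$ from $U$ to $\mathcal P_+\cap\Pi^{K,0}$ such that every $\mathbb P_\zeta$ has rank at least $d$, and*

$$\mathcal R=\{\zeta\in U:\kappa(\mathbb P_\zeta)\le k\}$$

*is dense and meagre in $U$.*

Since each $\Pi^{k,m}$ is closed, the memory needed to represent $\mathbb P_\zeta$ with $k$ regimes is unbounded on $\mathcal R$, although the rank is at most $K$. No analogue of the bound for two regimes can therefore hold for any $k\ge3$.

The proposition is proved in Section 4. It makes counting regimes resemble deciding whether a mean is rational [5], and we conclude by the classical category argument (see [7]).

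*Proof of Theorem 3.2(b).* The functions $\beta_n(\zeta)=\mathbb E_{\mathbb P_\zeta}\varphi_n$ are continuous. The set

$$\{\liminf_n\beta_n\le\alpha\}=\bigcap_{j\ge1}\bigcup_{n\ge j}\{\beta_n<\alpha+1/j\}$$

is a $G_\delta$ which contains the dense set $\mathcal R$. By Baire's theorem it is not meagre, so it contains a point outside $\mathcal R$. Note that only the laws $\mathbb P_\zeta$ were used. □

*Proof of (iii) ⇒ (i) in Theorem 3.1.* If (C) fails, there is $K_0$ such that $(3,m)\preccurlyeq(K_0,0)$ for all $m$. Let $k$ be the largest integer such that $(k,m)\preccurlyeq(K_0,0)$ for all $m$. Then $3\le k<K_0$, and $(k+1,m_1)\succ(K_0,0)$ for some $m_1$. The set

$$F=\{(k',m')\preccurlyeq(K_0,0):k'>k\}$$

is finite, because its elements satisfy $k'\le K_0$ and $m'<m_1$.

Apply Proposition 3.6 with $d>k'r^{m'}$ for all $(k',m')\in F$. By (2), no $\mathbb P_\zeta$ belongs to a model indexed by $F$. Hence $\operatorname{ord}_\prec(\mathbb P_\zeta)\preccurlyeq(K_0,0)$ if and only if $\zeta\in\mathcal R$. An estimator as in (iii) would give tests with $\beta_n\to0$ on $\mathcal R$ and $\beta_n\to1$ outside $\mathcal R$. The preceding proof excludes this. □

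## 4. A family whose regimes cannot be counted

This section proves Proposition 3.6. The idea is as follows. While the observations repeat the pattern $100$, the conditional law of the regime is confined to a hyperplane. The observed law then determines the emission probabilities up to one degree of freedom. A conservation law for the last regime removes this freedom, except when the hyperplane is in a special position.

As a result, the hyperplanes of any representation with $k$ regimes must spiral towards a periodic cycle. Finite memory requires them to reach the cycle exactly. They can do so if and only if the spiral passes through a special position.

### 4.1. The regime chain

On $\{1,\dots,k-1\}$, define $h(1)=1$, $\pi(1)=\frac12$, and $h(x)=-1$, $\pi(x)=\frac1{2(k-2)}$ for $x\ge2$. Set

$$S(x,x')=\frac{\mathbb 1\{x=x'\}+\big(9-6h(x)h(x')\big)\pi(x')}{10},\qquad A=\frac12\begin{pmatrix}S&0\\0&1\end{pmatrix}+\frac14\,\mathbf 1\,(\pi,1).$$

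The matrix $S$ is positive and stochastic, its eigenvalues lie in $\{1,-\frac12,\frac1{10}\}$, and $Sh=-h/2$. Writing $\nu^\circ$ for the first $k-1$ coordinates of a row vector $\nu$, we have

$$\nu A=\tfrac12(\nu^\circ S,\ \nu_k)\qquad\text{whenever }\nu\mathbf 1=0.\tag{5}$$

Thus $A$ is positive, stochastic and invertible. Let $\Lambda$ be the $k\times2$ matrix defined by $q\Lambda=(\sum_{x<k}q_x,\ q_k)$. Then

$$A\Lambda=\Lambda\bar A,\qquad\bar A=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}.$$

For $z=(s,t)\in\mathbb R^2$, define a column and a hyperplane by

$$\omega(z)=\big(h(1)+s,\dots,h(k-1)+s,\ t\big)^\top,\qquad H(z)=\{q:q\,\omega(z)=0\}.$$

A direct computation gives $A\,\omega(s,t)=-\frac14\omega(-3s-t,-s-3t)$. Consequently

$$H(z)A=H(Bz),\qquad B=\frac18\begin{pmatrix}-3&1\\1&-3\end{pmatrix}.\tag{6}$$

Next, for $z=(s,t)$, $\gamma\in\mathbb R$ and $\rho>0$, put $\chi=(1-\gamma s)^2-\gamma^2$ and

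$$\Gamma=\operatorname{diag}\Big(\big(1-\gamma(h(x)+s)\big)_{x<k},\ 1/\rho\Big),\qquad z'=(s',t')=\big(s+\gamma(1-s^2),\ \rho\chi t\big).\tag{7}$$

Assume that $|s|,|s'|\le\frac12$. The first $k-1$ entries of $\Gamma$ take the two values

$$1-\gamma(s+1)=\frac{1-s'}{1-s},\qquad 1-\gamma(s-1)=\frac{1+s'}{1+s}.$$

These lie in $(0,3]$ and their product is $\chi$. It follows that $\Gamma\omega(z')=\chi\,\omega(z)$. Moreover, $\sum_{x<k}q_x(h(x)+s)=-tq_k$ for $q\in H(z)$. Therefore

$$H(z)\Gamma=H(z'),\qquad q\Gamma\Lambda=q\Lambda\begin{pmatrix}1&0\\ \gamma t&1/\rho\end{pmatrix}\quad\text{for }q\in H(z).\tag{8}$$

The last matrix depends on $\gamma$ only through $\gamma t$. The special position mentioned above is $t=0$.

### 4.2. A spiral

Given constants $c_0,c_2\neq0$, $c_1=0$ and $\rho_0,\rho_1,\rho_2>0$, let $T_i$ be the map $z\mapsto z'$ of (7) with

$$\rho=\rho_i,\qquad\gamma=c_i/t\ \text{ if }i\in\{0,2\},\qquad\gamma=0\ \text{ if }i=1.\tag{9}$$

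Let $\Phi=T_2\circ B\circ T_1\circ B\circ T_0\circ B$, and let $g(z)$ be the second coordinate of $BT_0(Bz)$. A point $\zeta$ is called *resonant* if $g(\Phi^j\zeta)=0$ for some $j\ge0$.

For $\varepsilon>0$, consider the points

$$p_0=\varepsilon(-108,76),\qquad p_1=\varepsilon(-24,-8),\qquad p_2=\varepsilon(8,0),$$

whose images under $B$ are

$$Bp_0=\varepsilon(50,-42),\qquad Bp_1=p_2,\qquad Bp_2=\varepsilon(-3,1).$$

**Lemma 4.1.** *One can choose $\varepsilon<1/216$ and the constants above, with $|c_i|<1/3$, so that $T_i(Bp_i)=p_{i+1}$ (indices modulo 3) and the following holds. There are arbitrarily small closed topological discs $U$ around $p_0$ such that $\Phi(U)\subset U$, $\Phi^j\to p_0$ on $U$, and the resonant points are dense and meagre in $U$.*

The proof is given in Appendix A. Note that $g(p_0)=0$.

Let $L=3d$. For $\zeta\in U$, define

$$z_{L+1}=(1,0),\qquad z_{L+2}=\zeta,\qquad z_{\ell+1}=T_i(Bz_\ell)\quad\text{for }\ell\ge L+2,$$

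where $i\in\{0,1,2\}$ is the *phase* of $\ell$, given by $\ell\equiv L+2+i \pmod 3$. We take $U$ so small that, for $\ell\ge L+2$, the first coordinates of $z_\ell$ and $Bz_\ell$ lie in $[-\frac12,\frac12]$, and the second coordinate of $Bz_\ell$ is nonzero in phases 0 and 2. We also require the second coordinate of $\zeta$ to be positive.

### 4.3. The process

We describe the construction with the letters 0 and 1. If $r>2$, the letters $1,\dots,r-1$ all act like the letter 1, and they share equally every matrix assigned to it.

The emission probabilities depend on a *mode*, which is updated by the observations as follows.

| mode | after the letter 0 | after the letter 1 |
|---|---|---|
| $\ell\in\{1,2\}$ | $\ell+1$ | $1$ |
| $\ell\ge3$, multiple of 3 | $0$ | $\ell+1$ |
| $\ell\ge4$, not a multiple of 3 | $\ell+1$ | $1^*$ |
| $1^*$ | $2^*$ | $1$ |
| $2^*$ | $3^*$ | $1$ |
| $3^*$ | $0$ | $4$ |
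| $0$ | $0$ | $1$ |

The modes $0,1^*,2^*,3^*$ are called *idle*. Let $\sigma=\sigma_1\sigma_2\cdots=100100\cdots$. In mode $\ell\ge1$, the *advancing* letter $\sigma_{\ell+1}$ leads to mode $\ell+1$. Thus the word $v_\ell=\sigma_2\cdots\sigma_\ell$ leads from mode 1 to mode $\ell$. The word $111$ leads from any mode to mode 1.

For $N\ge4$, *folding at $N$* means identifying the modes $\ell$ and $\ell+3$ for all $\ell\ge N$. We claim that

$$\text{the mode folded at }N\text{ is a function of the last }N+5\text{ letters.}\tag{10}$$

Indeed, if stars are erased, the mode is the length of the longest suffix of the past which is a prefix of $\sigma$. Its folded value can be read from the last $N+2$ letters. A mode $j\in\{1,2,3\}$ carries a star exactly when the mode $j$ steps earlier was at least 4. This proves (10).

We now assign the emission matrices. In an idle mode, the letter 0 has matrix $\operatorname{diag}(1,\dots,1,\frac12)$ and the letter 1 has matrix $\operatorname{diag}(0,\dots,0,\frac12)$. In mode $\ell\ge1$, the advancing letter has matrix $D_\ell$ and the other letter has matrix $I-D_\ell$, where:

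- $D_2=I-\Delta$, with $\Delta$ diagonal and having distinct entries in $(0,1)$;
- $D_\ell=I/2$ for the other $\ell<L$;
- $D_L=\operatorname{diag}(0,\frac12,\dots,\frac12)$;
- $D_{L+1}=\eta\operatorname{diag}\big(\omega_x(Bz_{L+1})/\omega_x(\zeta)\big)_{x\le k}$;
- for $\ell\ge L+2$ of phase $i$, $D_\ell=\eta\Gamma$, with $\Gamma$ given by (7) and (9) at the point $Bz_\ell$.

The entries of $D_{L+1}$ are positive, since $Bz_{L+1}=(-\frac38,\frac18)$. Define also

$$W_i=\eta\,\bar A\begin{pmatrix}1&0\\c_i&1/\rho_i\end{pmatrix},$$

which is positive since $|c_i|<1/3$. We fix $\eta\in(0,\frac13)$, independent of $\zeta$, so small that all entries of $D_\ell$ are less than one for $\ell>L$, and every $\bar A-W_i$ is positive.

Let $M(w)$ be the product in (1) for these emission matrices, starting from mode 1. The row space of $M(v_{L+1})$ is $\{q:q_1=0\}=H(z_{L+1})$. By (6), (8) and the choice of $D_{L+1}$,

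$$H(z_\ell)AD_\ell=H(z_{\ell+1})\qquad(\ell>L).\tag{11}$$

So $M(v_\ell)$ has row space $H(z_\ell)$ for all $\ell>L$. Every transition into mode $L+1$ annihilates the first coordinate. Hence the rows of $M(w)$ lie in $H(z_\ell)$ whenever $w$ leads to a mode $\ell>L$.

This description uses infinitely many emission matrices, but the process has a finite realization. Fold at $L+2$. Attach a block $\mathbb R^k$ to each of the modes $1,\dots,L+1$, and a block $\mathbb R^2$ to each of the seven other folded modes. Let the matrix $Z_y$ send each block to the block of its successor under $y$, as follows:

- from a mode $\ell\in\{1,\dots,L+1\}$, by $A$ times the emission matrix, followed by $\Lambda$ if the target block is $\mathbb R^2$;
- from the mode $L+2+i$, by $W_i$ for the advancing letter and by $\bar A-W_i$ for the other;
- from an idle mode, by $\bar A\operatorname{diag}(1,\frac12)$ for the letter 0 and by $\frac12\bar A\,(0,1)^\top e_k^\top$ for the letter 1.

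Write $Z_w=Z_{w_1}\cdots Z_{w_{|w|}}$, and identify $q\in\mathbb R^k$ with a vector of block 1. Induction on $|w|$, using $A\Lambda=\Lambda\bar A$ and (8), shows that

$$qZ_w\text{ lies in the block reached by }w\text{, where it equals }qM(w)\text{ or }qM(w)\Lambda.\tag{12}$$

The matrix $Z=\sum_yZ_y$ is stochastic, and no $Z_y$ has a zero row. Repeating the letter 1 leads from any state to every state of block 1. Thus $Z$ has a single closed class, which is aperiodic. Let $\varpi$ be its invariant law, and define

$$\mathbb P_\zeta(w)=\varpi Z_w\mathbf 1.$$

This law is stationary, depends continuously on $\zeta$, and gives positive probability to every word. For any probability vector $q$, it is the limit of the time shifts of the law $w\mapsto qZ_w\mathbf 1$.

**Lemma 4.2.** *If $U$ is small enough, there is $K$ such that, for all $\zeta\in U$, the law $\mathbb P_\zeta$ is that of a positive HMM with $K$ states and has rank at least $d$.*

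The proof is given in Appendix B. It remains to show that $\mathcal R$ is the set of resonant points.

### 4.4. Finite memory at resonance

**Lemma 4.3.** *If $\zeta$ is resonant, then $\kappa(\mathbb P_\zeta)\le k$.*

*Proof.* By assumption, $Bz_{\ell_0}=(s,0)$ for some $\ell_0$ of phase 1. At this single mode, replace $\gamma=0$ by $\gamma=(8\varepsilon-s)/(1-s^2)$. The new matrix $\eta\Gamma$ still has its diagonal entries in $(0,1)$. By (7), the next point becomes $(8\varepsilon,0)=p_2$. Continue the construction from this point. The modified sequence $(D_\ell)$ has period 3 from $\ell_0+1$ on.

The product $\gamma t$ is still $0=c_1$ at the modified step. Hence (11) and (12) hold for the modified emission matrices, with the *same* matrices $Z_y$.

By (10), the modified emission matrices are functions of the last $m=\ell_0+6$ letters. Together with $A$, they define a kernel with $k$ regimes and memory $m$. Started from the context $1^m$ and a regime law $q$, its output has law $w\mapsto qZ_w\mathbf 1$. The Cesàro limit of the laws of $(X_t,Y_{t-m+1}^t)$ is invariant, and the corresponding stationary output has law $\mathbb P_\zeta$. □

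### 4.5. No finite memory off resonance

**Lemma 4.4.** *If $\zeta$ is not resonant, then $\kappa(\mathbb P_\zeta)>k$.*

*Proof.* Suppose that $\mathbb P_\zeta\in\Pi^{k,m}$, where we may take $m\ge3$. Denote the objects attached to this representation by $A',D',\mu',M'$. Let $o=1^m$ and write $M'(w)=M'(o;w)$. Let $a'=\mu'(o)$, and let $a=\varpi Z_o$, a nonzero vector of block 1. For every word $w$,

$$aM(w)\mathbf 1=\mathbb P_\zeta(ow)=a'M'(w)\mathbf 1.\tag{13}$$

*Step 1: the regime chain is determined.* Let $\mathcal W$ be the free monoid generated by the words $1$ and $0o$. Its elements lead from mode 1 to mode 1, and from context $o$ to context $o$. So $M$ and $M'$ are multiplicative on $\mathcal W$.

The matrices $M(1)$ and $M(0o)$ are positive multiples of $A$ and $A^2\Delta A^{m-1}$. By (4), the families $aM(w)$ and $M(w)\mathbf 1$, $w\in\mathcal W$, both span $\mathbb R^k$. Thus $(a,M,\mathbf 1)$ is a minimal linear representation of the series (13) on $\mathcal W$. So is $(a',M',\mathbf 1)$, which has the same dimension.

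Two minimal linear representations of a series are similar ([2], Chap. 2). There is therefore an invertible matrix $G$ such that

$$a'=aG,\qquad G\mathbf 1=\mathbf 1,\qquad M(w)G=GM'(w)\quad(w\in\mathcal W).$$

Applying (13) to $wv$, with $w\in\mathcal W$ and $v$ arbitrary, yields

$$M(v)\mathbf 1=GM'(v)\mathbf 1\qquad\text{for every word }v.\tag{14}$$

For $w\in\mathcal W$, the matrix $M'(w)$ is invertible, and so are all its factors. Let $vy$ be a prefix of $w$ whose last letter has a scalar emission matrix $\beta I$ in our construction. By (14),

$$M'(v)A'D'(ov,y)\mathbf 1=\beta M'(v)A'\mathbf 1,$$

so $D'(ov,y)=\beta I$ as well. Taking $w=1$ now gives $AG=GA'$. Taking $w=0o$ then gives $\Delta G=G\Delta'$ for some diagonal matrix $\Delta'$.

The columns of $G$ are thus multiples of coordinate vectors. Since $G$ is invertible and $G\mathbf 1=\mathbf 1$, it is a permutation matrix. After relabelling the regimes, we have $G=I$ and $A'=A$.

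*Step 2: the last regime is always observable.* Let $N_u$ be the spaces attached to the primed representation. Step 1 shows that $N_o=\{0\}$. We claim that

$$\nu_k=0\qquad\text{for all }u\in\mathcal Y^m\text{ and }\nu\in N_u.\tag{15}$$

For $\nu\in N_u$, the vector $\nu^y=\nu AD'(u,y)$ belongs to the space of the next context. Since the matrices $D'(u,y)$ are nonnegative, diagonal and sum to $I$,

$$\sum_y|\nu^y_k|=|(\nu A)_k|,\qquad\sum_y\|\nu^y\|_1=\|\nu A\|_1.$$

Suppose that (15) fails. Choose $u$ and $\nu\in N_u$ with $\|\nu\|_1=1$ so as to maximize $\tau=|\nu_k|>0$. By (5) and maximality,

$$\frac\tau2=\sum_y|\nu_k^y|\le\tau\sum_y\|\nu^y\|_1=\frac\tau2\big(\|\nu^\circ S\|_1+|\nu_k|\big).$$

Hence $\|\nu^\circ S\|_1\ge\|\nu^\circ\|_1$. As $S$ is positive and stochastic, $\nu^\circ$ has constant sign. Since $\nu\mathbf 1=0$, we may assume that $\nu^\circ\ge0$ and $\nu_k<0$.

By (5), the first $k-1$ entries of $\nu A$ are then positive and its last entry is negative. Every $D'(u,y)$ is nonzero, because $\mathbb P_\zeta(uy)>0$. So every $\nu^y$ is nonzero. As its entries sum to zero, it again satisfies $(\nu^y)^\circ\ge0$ and $\nu_k^y<0$. Iterating along the word $o$ produces a nonzero element of $N_o$. This contradiction proves (15).

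*Step 3: the mass of the last regime is determined.* We claim that

$$M'(v_\ell)e_k=M(v_\ell)e_k\qquad\text{for all }\ell\ge1.\tag{16}$$

If $M'(v)=M(v)$ and this matrix is invertible, then (14) gives $M'(vy)=M(vy)$ for every $y$. Therefore

$$M'(v_\ell)=M(v_\ell)\qquad\text{for }\ell\le L+1.\tag{17}$$

To go further, let $\mathcal V$ be the span of all the vectors $qZ_v$, with $q$ in block 1. Suppose that $\sum_iq_iZ_{w_i}=0$ for some vectors $q_i$ and words $w_i$. By (12) and (14), for every $u\in\mathcal Y^m$ the vector $\sum_iq_iM'(w_iu)$ lies in $N_u$. Its last coordinate vanishes by (15).

Summing over $u$ gives $(\nu A^m)_k=0$, where $\nu=\sum_iq_iM'(w_i)$ satisfies $\nu\mathbf 1=0$. By (5), $\nu_k=0$. We also have $\sum_iq_iM(w_i)e_k=0$, because by (12) $qM(w)e_k$ is the sum of the last coordinates of the blocks of $qZ_w$. Consequently,

$$f(qZ_v)=q\big(M'(v)-M(v)\big)e_k$$

defines a linear form on $\mathcal V$. The rows of $M'(v)-M(v)$ sum to zero, so (5) gives

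$$\sum_yf(\xi Z_y)=\tfrac12f(\xi)\qquad(\xi\in\mathcal V).\tag{18}$$

By (17), $f$ vanishes on block 1 and on the row space of $M(v_4)$ in block 4. Both contain $e_k^\top$. From an idle mode, any letter other than 0 produces a multiple of $e_k^\top$ in block 1 or block 4. For $\xi\in\mathcal V$ in an idle block, (18) therefore reads $f(\xi Z_0)=\frac12f(\xi)$.

On block 0, the matrix $Z_0$ acts by $\bar A\operatorname{diag}(1,\frac12)$, and

$$\det\big(\bar A\operatorname{diag}(1,\tfrac12)-\tfrac12I\big)=-\tfrac1{16}\ne0.$$

So $Z_0-\frac12I$ maps the intersection of $\mathcal V$ with block 0 onto itself, and $f$ vanishes there. It then vanishes on the intersections of $\mathcal V$ with the blocks $3^*$, $2^*$ and $1^*$, in this order.

From a mode $\ell\ge4$, a letter which does not advance leads to an idle mode. By (18), $f(qZ_{v_{\ell+1}})$ is thus a multiple of $f(qZ_{v_\ell})$. Together with (17), this proves (16).

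*Step 4: the emission matrices follow the spiral.* We show by induction that, in every mode $\ell>L$, the matrix $D'(ov_\ell,\sigma_{\ell+1})$ equals the emission matrix of our construction. Assume that $M'(v_\ell)=M(v_\ell)$, as holds for $\ell=L+1$. Let $E$ be the difference of the two emission matrices. By (14) and (16),

$$M(v_\ell)AE\mathbf 1=0,\qquad M(v_\ell)AEe_k=0.$$

The row space of $M(v_\ell)A$ is $H(Bz_\ell)$, so the first equation gives $E\mathbf 1=\beta\,\omega(Bz_\ell)$ for some real $\beta$. Since $M(v_\ell)Ae_k\neq0$, the second gives $E_{kk}=0$. Thus $\beta t=0$, where $t$ is the second coordinate of $Bz_\ell$.

We have $t=\frac18$ for $\ell=L+1$. In phases 0 and 2, $t\ne0$ by the choice of $U$. In phase 1, $t\neq0$ because $\zeta$ is not resonant. Hence $E=0$, which completes the induction.

The primed representation has finite memory, so $D'(ov_\ell,\sigma_{\ell+1})$ eventually has period 3 in $\ell$. The same is then true of $D_\ell$. In phase 0, the first two entries of $D_\ell$ determine $\gamma=c_0/t\ne0$ and $\gamma s$. They therefore determine $Bz_\ell=(s,t)$, and hence $z_\ell$.

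The sequence $z_{L+2+3j}=\Phi^j\zeta$ is thus eventually constant, and so equal to its limit $p_0$. Since $g(p_0)=0$, the point $\zeta$ is resonant, a contradiction. □

*Proof of Proposition 3.6.* By Lemmas 4.3 and 4.4, $\mathcal R$ is the set of resonant points. Lemmas 4.1 and 4.2 give the remaining assertions. □

## Appendix A. Proof of Lemma 4.1

Let $i\in\{0,2\}$, and write $Bp_i=(s,t)$ and $p_{i+1}=(s',t')$. In both cases $tt'>0$ and $s\ne s'$. The equation $T_i(Bp_i)=p_{i+1}$ is solved by

$$\gamma=\frac{s'-s}{1-s^2},\qquad c_i=\gamma t\neq0,\qquad\rho_i=\frac{t'}{\chi t}>0.$$

As $\varepsilon\to0$, we have $\gamma=O(\varepsilon)$, $c_i=O(\varepsilon^2)$ and $\rho_i\to t'/t$. Since $T_1(s,t)=(s,\rho_1t)$, the equation $T_1(Bp_1)=p_2$ holds for every $\rho_1$.

For $i\in\{0,2\}$, the differential of $T_i$ at $Bp_i$ is

$$\begin{pmatrix}1-2\gamma s&-(s'-s)/t\\-2\rho_ic_i(1-\gamma s)&\rho_i\big(1+\gamma^2(1-s^2)\big)\end{pmatrix}.$$

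As $\varepsilon\to0$, it converges to

$$J_0=\begin{pmatrix}1&-37/21\\0&4/21\end{pmatrix}\ \text{ for }i=0,\qquad J_2=\begin{pmatrix}1&105\\0&76\end{pmatrix}\ \text{ for }i=2.$$

The differential $J$ of $\Phi$ at $p_0$ therefore converges, uniformly in $\rho_1\in[\frac12,1]$, to a matrix conjugate to

$$BJ_0BJ_2B\begin{pmatrix}1&0\\0&\rho_1\end{pmatrix}=\begin{pmatrix}0&-19/84\\1/8&-7/24\end{pmatrix}\begin{pmatrix}1&0\\0&\rho_1\end{pmatrix}.$$

This limit satisfies

$$\det=\frac{19\rho_1}{672}\in(0,1),\qquad\frac{\operatorname{trace}^2}{\det}=\frac{343\rho_1}{114}\in(0,4).$$

Fix $\varepsilon$ small. For every $\rho_1\in[\frac12,1]$, the eigenvalues $\lambda,\bar\lambda$ of $J$ are then nonreal and of modulus less than one. Their argument $\theta\in(0,\pi)$ is a nonconstant continuous function of $\rho_1$. Choose $\rho_1$ so that $\theta/\pi$ is irrational.

We now use the classical Koenigs–Poincaré linearization. Fix $\delta\in(|\lambda|,|\lambda|^{1/2})$. On a small complex neighbourhood of $p_0$, the rational map $\Phi$ satisfies $\Phi^jz-p_0=O(\delta^j)$. The holomorphic maps $J^{-j}(\Phi^jz-p_0)$ thus have increments $O((\delta^2/|\lambda|)^j)$. They converge uniformly to a map which is tangent to the identity and conjugates $\Phi$ to $J$.

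After restricting to $\mathbb R^2$ and making a linear change of coordinates, we obtain a local diffeomorphism $\Psi$ with values in $\mathbb C$ such that $\Psi(p_0)=0$ and $\Psi\circ\Phi=\lambda\Psi$. Let $U$ be the preimage under $\Psi$ of a small closed disc centred at 0. Then $\Phi(U)\subset U$ and $\Phi^j\to p_0$ on $U$.

The map $B\circ T_0\circ B$ is a local diffeomorphism, so $g$ has no critical point on $U$ if $U$ is small. Each set $\{g\circ\Phi^j=0\}$ is then closed and nowhere dense. Their union, the resonant set, is meagre.

For density, write $g(\Psi^{-1}w)=\operatorname{Re}(\beta w)+O(|w|^2)$ with $\beta\ne0$. In any open disc contained in $\Psi(U)$, choose $w_1$ and $w_2$ linearly independent over $\mathbb R$. There is an angle $\phi$ such that

$$\operatorname{Re}(\beta e^{\mathrm i\phi}w_1)>0>\operatorname{Re}(\beta e^{\mathrm i\phi}w_2).$$

Since $\theta/\pi$ is irrational, $e^{\mathrm ij\theta}\to e^{\mathrm i\phi}$ along a subsequence. For large $j$ in this subsequence, $g(\Psi^{-1}(\lambda^jw))$ has opposite signs at $w_1$ and $w_2$. It vanishes on the segment between them, which gives a resonant point. □

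## Appendix B. Proof of Lemma 4.2

*Rank.* For $1\le i,j\le d$, let $u_{ij}=111\,v_{3i}\,(100)^{d-j}$. This word leads to mode $L+3(i-j)$. Consider the matrix with entries $\mathbb P_\zeta(u_{ij}0)-\frac12\mathbb P_\zeta(u_{ij})$. Its rank is at most $\operatorname{rank}\mathbb P_\zeta$.

For $i<j$, the letter 0 has emission matrix $I/2$ after $u_{ij}$, so the entry vanishes. For $i=j$, it has emission matrix $\operatorname{diag}(1,\frac12,\dots,\frac12)$, so the entry is positive. The matrix is triangular and invertible, and thus $\operatorname{rank}\mathbb P_\zeta\ge d$.

*Positivity.* We use the invariant polytope method, which goes back to Heller [10]. First take $\zeta=p_0$. In each of the blocks that define $Z_y$, every column is either zero or positive. By (10), a product of $L+7$ matrices $Z_y$ has all its nonzero columns in a single block, and it has no zero row. Hence every column of a product of $L+8$ such matrices is either zero or positive.

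Two facts follow. First, the ratios between the row sums of $Z_w$ are bounded uniformly in $w$. Second, the normalized rows of $Z_w$ become uniformly close to one another as $|w|\to\infty$. The second fact is a consequence of Birkhoff's theorem that a positive matrix strictly contracts Hilbert's projective metric ([15], Chap. 3).

We work in the affine space $\{\xi:\xi\mathbf 1=1\}$ and set $F_w(\xi)=\xi Z_w/(\xi Z_w\mathbf 1)$. By the first fact, there is a polytope $C_0$, containing the probability simplex in its interior, on which $\xi Z_w\mathbf 1$ is at least half the smallest row sum of $Z_w$, for every $w$. By the second fact, there is $N$ such that $F_w(C_0)\subset\operatorname{int}C_0$ for all $w$ of length $N$.

Define $C_{j+1}$ as the convex hull of $\bigcup_yF_y(C_j)$, thickened by a centred cube of side $\delta$. The maps $F_y$ preserve convex hulls on the region where their denominators are positive. So for $\delta=0$, the set $C_j$ is the convex hull of $\bigcup_{|w|=j}F_w(C_0)$. By continuity, for small $\delta>0$ the denominators remain positive on $C_0,\dots,C_N$, and $C_N\subset C_0$. The polytope $C=\operatorname{conv}(C_0\cup\dots\cup C_{N-1})$ then satisfies

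$$F_y(C)\subset\operatorname{int}C\qquad\text{for every }y.$$

This remains true, with the same $C$, for all $\zeta\in U$ if $U$ is small enough.

Let $\xi_1,\dots,\xi_p$ be the vertices of $C$. We can write $\xi_iZ_y=\sum_jV_y(i,j)\xi_j$ with all $V_y(i,j)>0$. The matrix $V=\sum_yV_y$ is stochastic. If $a$ is its invariant law, then $\sum_ia_i\xi_i$ is invariant under $Z$ and its entries sum to one, so it equals $\varpi$. Thus $\mathbb P_\zeta(w)=aV_w\mathbf 1$.

For small $\delta'>0$, the matrices $\widetilde V_y=(V_y-\delta'V)/(1-r\delta')$ are positive and sum to $V$. Consider the HMM whose states are the pairs $(j,y')$, which moves from $(i,y'')$ to $(j,y')$ with probability $\widetilde V_{y'}(i,j)$, and which then emits $y$ with probability $\delta'+(1-r\delta')\mathbb 1\{y=y'\}$. All its parameters are positive, it has $K=pr$ states, and its law is $\mathbb P_\zeta$. □
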